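# Efficient Inference for High-Dimensional Models under Sure Screening via Intersected Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how short a confidence interval (CI) for one regression coefficient can be when all that is known about the support of the controls is that a given black-box procedure has the sure screening property. Suppose the procedure uses $t$ of the $n$ observations and misses an active control with probability at most $\delta$. For Gaussian data with unknown covariance, we run it on many random orthogonal sketches of the sample and intersect the selected models. The resulting CI is valid for every such procedure. Asymptotically, it is no longer than the full-sample least squares CI that adjusts only for the controls dropped with probability below about $\delta^{1-t/n}$. The oracle length therefore requires neither selection consistency nor $t=o(n)$. We prove a lower bound with the matching threshold when $t=o(n)$, and show that the exponent $1-t/n$ cannot be improved. The main tool is a dimension-free reverse hypercontractive inequality for Gaussian sketches. For sub-Gaussian designs, the threshold becomes $t/n$.

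**Keywords:** Confidence interval; Efficiency bound; Oracle property; Reverse hypercontractivity; Sure screening.

## 1 Introduction

Many methods for high-dimensional inference first select the control variables and then refit. Sample splitting (Wasserman and Roeder, 2009) requires only the sure screening property of Fan and Lv (2008), but the observations used for selection are lost to estimation. Cross-fitting (Chernozhukov et al., 2018) recovers them if the fitted score stabilizes. Otherwise its limit can be non-normal (He and Yan, 2026), and further structure is needed, such as the locality condition of Fava (2026).

Shi, Song, Lu and Li (2021) avoided this difficulty by recursive online-score estimation (ROSE). Their CI is valid for a selection procedure that achieves sure screening from $o(n)$ observations, and it is asymptotically no longer than that of the de-sparsified Lasso (van de Geer et al., 2014). It pays for the inactive controls that are selected. They proved that it has the oracle length when the true model is selected with probability $1-O(n^{-\alpha_0})$ for some $\alpha_0>1$.

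There is a wide gap between their assumption for validity and their assumption for efficiency. Sure screening by a given procedure defines a statistical model, namely the set of distributions under which that procedure succeeds. We ask for the shortest valid CI in this model. Existing efficiency bounds, such as those of van de Geer (2019), concern models defined by sparsity and do not answer this question.

The answer depends on the probability $q_j$ that the procedure drops the $j$th control. A control that is almost never dropped may hide a coefficient of order $n^{-1/2}$ without violating sure screening, so every valid CI must pay for it. A control with $q_j>\delta$ must be inactive. The difficulty is that $q_j$ may still tend to zero, so that the control survives on the observed sample and on all its subsamples. We show that random rotations of a Gaussian sample expose these rare exclusions, whatever the dimension. We also show that they can stabilize any screening procedure, which makes cross-fitting valid even when the procedure needs nearly the whole sample.

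Intersecting selected models is an established idea. Bach (2008) used it for the bootstrapped Lasso, and Fan, Samworth and Wu (2009) for two halves of the data. For general procedures, Meinshausen and Bühlmann (2010) and Shah and Samworth (2013) control the inclusion of variables with low selection probability. The variables removed here may be selected with probability tending to one. Random rotations of Gaussian data underlie the rotation tests of Langsrud (2005). Our main inequality has the form of Borell's (1982), and its proof combines a martingale argument in the spirit of Neveu (1976) with a Gaussian version of an estimate of Klartag and Regev (2011).

Section 2 introduces the method and establishes its validity. Section 3 gives upper and lower bounds on the length. Section 4 works out an example, and Section 5 discusses non-Gaussian designs and limitations. Proofs are collected in the supplement.

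## 2 High-dimensional linear models

We observe $n$ independent copies of $(X_0,Y_0)$, where
$$Y_0=X_0^T\beta_0+\varepsilon_0,\qquad X_0\in\mathbb R^p,$$
and $\varepsilon_0$ is independent of $X_0$ with mean zero and variance $\sigma_0^2>0$. The target is $\beta_{0,1}$. Let $\Sigma=\mathrm EX_0X_0^T$, $\mathbb I=\{2,\dots,p\}$ and $\mathcal M_0=\{j\in\mathbb I:\beta_{0,j}\ne0\}$. For $\mathcal M\subseteq\mathbb I$, define
$$\omega_{\mathcal M}=\Sigma_{\mathcal M,\mathcal M}^{-1}\Sigma_{\mathcal M,1},\quad Z_{\mathcal M}=X_{0,1}-\omega_{\mathcal M}^TX_{0,\mathcal M},\quad \sigma_{\mathcal M}^2=\mathrm EZ_{\mathcal M}^2,\quad L_{\mathcal M}=\frac{2z_{\alpha/2}\sigma_0}{\sqrt n\,\sigma_{\mathcal M}}.$$
The length $L_{\mathcal M}$ increases with $\mathcal M$. The oracle length is $L_{\mathcal M_0}$, and that of the de-sparsified Lasso is $L_{\mathbb I}$.

A *screener* $\mathcal S$ is a measurable, possibly randomized, map from $t<n$ observations to subsets of $\mathbb I$ with at most $\kappa$ elements. Its *drop probabilities* and its *core* at level $u$ are
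$$q_j=\Pr(j\notin\mathcal S),\qquad \mathcal C(u)=\{j\in\mathbb I:q_j\le u\}.$$
The screener and the distribution may change with $n$. We use the following conditions.

(A1) $\Pr(\mathcal M_0\not\subseteq\mathcal S)\le\delta$ for a known $\delta$.

(A2) The eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$ for a constant $\Lambda\ge2$.

(A3) $X_0\sim N(0,\Sigma)$ and $\varepsilon_0\sim N(0,\sigma_0^2)$.

(A4) $\kappa=o(n)$, $\delta\to0$ and $\log(1/\delta)\le n^{1/100}$.

Condition (A1) is sure screening, and (A4) covers the polynomial failure probabilities assumed for ROSE. The parameters $\Sigma$ and $\sigma_0$ are unknown. There is no further restriction on $p$, and $\Sigma^{-1}$ need not be sparse.

Let $\mathcal P_n(\mathcal S)$ be the set of distributions satisfying (A1)–(A3). A possibly randomized interval $I$ is *honest* if
$$\liminf_n\ \inf_{P\in\mathcal P_n(\mathcal S)}P(\beta_{0,1}\in I)\ge1-\alpha.$$

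### 2.1 A sketched estimator

A *sketch* of a data matrix $D$ with $N\ge t$ rows is $U^TD$, where $U$ is uniformly distributed over $N\times t$ matrices with orthonormal columns and is independent of $D$. The response is one of the columns of $D$. Under (A3), a sketch has exactly the law of $t$ independent observations, so (A1) applies to it. For $t=o(n)$, this suggests the following algorithm.

Step 1. Set $n_0=\lceil\sqrt{nt}\rceil$ and $B=\lfloor\{\delta\log(1/\delta)\}^{-1}\rfloor$.

Step 2. Apply $\mathcal S$ to $B$ independently drawn sketches of the first $n_0$ observations. Let $\widehat{\mathcal M}$ be the intersection of the outputs.

Step 3. On the other $n-n_0$ observations, regress the response on the variables in $\{1\}\cup\widehat{\mathcal M}$. Let $I_1$ be the usual Student interval for $\beta_{0,1}$.

The interval is exact given $\widehat{\mathcal M}\supseteq\mathcal M_0$. Its coverage is thus within $B\delta=o(1)$ of $1-\alpha$. Its length depends on whether the sketches of one sample reproduce events of small probability. The next theorem shows that they do.

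**Theorem 2.1.** *Let $D$ be an $N\times d$ matrix with i.i.d. centered Gaussian rows, where $d$ and the covariance are arbitrary and $N$ exceeds an absolute constant. Let $t/N\le\gamma<1$, suppose that $a$, $b$, $1/\gamma$ and $1/(1-\gamma)$ lie in $[1,N^{1/50}]$, and put*
$$J=\frac{a+b+2\sqrt{\gamma ab}}{1-\gamma}.$$
*Let $\phi$ be a $[0,1]$-valued function of the first $t$ rows with $\mathrm E\phi(D_{1:t})\ge e^{-a}$.*

*(i) If a Borel set $\mathcal B$ is invariant under left multiplication by orthogonal matrices and $\Pr(D\in\mathcal B)\ge e^{-b}$, then*
$$\mathrm E\{\phi(D_{1:t})\mathbb 1(D\in\mathcal B)\}\ge e^{-J}/2.$$

*(ii) The sketch average $\widehat\phi=\mathrm E\{\phi(U^TD)\mid D\}$ satisfies $\Pr(\widehat\phi<e^{-J}/2)<e^{-b}$.*

The exponent $J$ is the one in Borell's inequality for Gaussian vectors with correlation $\sqrt\gamma$. By (ii), an event of small probability $q$ typically occurs in a fraction at least $q^{(1+o(1))/(1-\gamma)}$ of the sketches. Subsampling has no such property. An event triggered by a single unusual observation is absent from every subsample with probability $(1-q)^{N/t}$.

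### 2.2 Refinements

When $t$ is comparable to $n$, the screening data must be reused for estimation. We use cross-fitting with $K$ folds, and randomize the amount of screening to keep most controls away from the boundary between retention and removal. Random thresholds serve a similar purpose in Impagliazzo et al. (2022).

Step 1. Draw $l$ uniformly from $\{1,\dots,K^2\}$ and set
$$n_l=\lfloor n(1-2/K+l/K^3)\rfloor,\qquad B_l=\lceil\delta^{-1}\exp\{-(K^2+1-l)K^4\}\rceil.$$

Step 2. Form $K$ disjoint folds of size $m=\lfloor n/K\rfloor$. For each $k$, take $n_l$ observations outside fold $k$ and apply $\mathcal S$ to $B_l$ independently drawn sketches of them. Let $\widehat{\mathcal M}_k$ be the intersection of the outputs.

Step 3. Within fold $k$, let $\mathbf r_k$ be the residual vector from regressing the first covariate on $\widehat{\mathcal M}_k$. Let $\hat\sigma_k^2$ be the residual mean square from regressing the response $\mathbf Y_k$ on $\{1\}\cup\widehat{\mathcal M}_k$.

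Step 4. With $\Gamma=\sum_k\|\mathbf r_k\|_2^2$ and $\hat\sigma^2=K^{-1}\sum_k\hat\sigma_k^2$, report
$$\hat\beta_1=\Gamma^{-1}\sum_k\mathbf r_k^T\mathbf Y_k,\qquad I_2=\hat\beta_1\pm z_{\alpha/2}\hat\sigma\,\Gamma^{-1/2}.$$

The number of folds must satisfy one more condition.

(A5) $K(1-t/n)\to\infty$, $K^7\le\log(1/\delta)$ and $K^2\kappa=o(n)$.

Under (A4), such a $K$ exists whenever $\limsup t/n<1$, and also when $t/n\to1$ slowly enough.

**Theorem 2.2.** *Under (A1)–(A5), for every sequence of screeners and distributions,*
$$\Gamma^{1/2}(\hat\beta_1-\beta_{0,1})/\hat\sigma\xrightarrow{d}N(0,1).$$
*In particular, $I_2$ is honest.*

No stability of $\mathcal S$ is assumed, and no initial estimator of $\beta_0$ is needed.

## 3 Asymptotic efficiency

### 3.1 The shortest honest interval

**Theorem 3.1.** *Assume (A1)–(A4), fix $0<x<1$, and let $\mathcal C=\mathcal C(\delta^{x(1-t/n)})$. If $t=o(n)$, then $|I_1|\le\{1+o_p(1)\}L_{\mathcal C}$. If (A5) holds, then $|I_2|\le\{1+o_p(1)\}L_{\mathcal C}$.*

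The following converse holds for every screener. It also covers intervals that use its internal structure.

**Theorem 3.2.** *Assume (A4), and let $I$ be honest. Let $P_n\in\mathcal P_n(\mathcal S)$, and let $\mathcal C\supseteq\mathcal M_0$ be nonrandom sets such that*
$$P_n(\mathcal C\not\subseteq\mathcal S)\le\delta^x\tag{1}$$
*for a constant $x>1$. Then, for every $0<\eta<1$,*
$$\liminf_nP_n\{|I|>(1-\eta)L_{\mathcal C}\}>0.$$
*If (A1) is imposed on several screeners at once, the conclusion holds provided each satisfies (1).*

To combine the two results, suppose that $t=o(n)$, $\log\kappa=o\{\log(1/\delta)\}$ and $P_n(\mathcal M_0\not\subseteq\mathcal S)\le\delta^{1+\eta}$. The set $\mathcal C(\delta^{1+\eta})$ eventually has at most $2\kappa$ elements, so it satisfies (1) with $x=1+\eta/2$. The optimal length then lies between
$$L_{\mathcal C(\delta^{1+\eta})}\quad\text{and}\quad L_{\mathcal C(\delta^{1-\eta})}.$$
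Here $\eta$ can be taken arbitrarily small. The bounds coincide, and $I_1$ is efficient, unless some drop probability lies between the two levels.

When $t/n\to\gamma>0$, Theorem 3.1 only reaches the level $\delta^{1-\gamma}$. No method can do better for all screeners.

**Theorem 3.3.** *Assume (A4) and $t/n\to\gamma\in(0,1)$, and fix $x>1$. There are a screener with $\kappa=1$ and distributions $P_1,\dots,P_d\in\mathcal P_n(\mathcal S)$, in dimension $p\le\delta^{-\gamma/(1-\gamma)}+3$, with the following properties. Under each $P_i$, $\mathcal C(\delta^{x(1-\gamma)})=\mathcal M_0$ for large $n$. Nevertheless, every honest $I$ satisfies*
$$\liminf_n\max_iP_i(|I|>1.1L_{\mathcal M_0})>0.$$

### 3.2 Comparison with the oracle method

By Theorem 3.1, the oracle length is attained as soon as, for some $x<1$,
$$\min_{j\in\mathbb I\setminus\mathcal M_0}\Pr(j\notin\mathcal S)>\delta^{x(1-t/n)}.\tag{2}$$
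Theorem 3.3 of Shi et al. (2021) requires all inactive controls to be dropped simultaneously with probability tending to one. Condition (2) requires only that each be dropped occasionally. For instance, if $\delta=n^{-4}$ and the screener needs half of the sample, a drop probability of $1/n$ suffices. The screener need never return the true model.

### 3.3 Comparison with ROSE

ROSE uses models $\widehat{\mathcal M}^{(u)}$ selected from the first $u$ observations, for $s_n\le u<n$ with $s_n=o(n)$. Up to a negligible term, the asymptotic length in equation (16) of Shi et al. (2021) is
$$L_{\rm ROSE}=\frac{2z_{\alpha/2}\sigma_0}{\sqrt n\,\bar\sigma},\qquad\bar\sigma=\frac1n\sum_{u=s_n}^{n-1}\sigma_{\widehat{\mathcal M}^{(u)}}.$$

**Corollary 3.1.** *Assume (A2)–(A4), and let every $\widehat{\mathcal M}^{(u)}$ satisfy (A1) and have at most $\kappa$ elements. Choose $K\to\infty$ satisfying the last two requirements of (A5), and put $t=\lfloor n(1-K^{-1/2})\rfloor$. Let $\mathcal S=\widehat{\mathcal M}^{(u)}$ with $u$ uniform on $\{s_n,\dots,t\}$. Then $|I_2|\le\{1+o_p(1)\}L_{\rm ROSE}$.*

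## 4 An example

Let $V,X_{0,2},\dots,X_{0,p},\varepsilon_0$ be independent standard normal variables, and set
$$X_{0,1}=V+(1+\theta)X_{0,2}+X_{0,3},\qquad Y_0=X_{0,1}+2X_{0,4}+\varepsilon_0.$$
Let $\mathcal S$ keep the two controls with the largest values of $|\sum_{i\le t}X_{i,j}Y_i|$. Take $t=\lfloor2n/\log n\rfloor$, $\log p=o(t)$, $\delta=n^{-2}$ and $\theta=\{32\rho\log(1/\delta)/t\}^{1/2}$ for a constant $\rho\ge0$.

By Bernstein's inequality, outside an event of probability $e^{-ct}$ the output is $\{2,4\}$ or $\{3,4\}$, according to the sign of $\sum_{i\le t}Y_i(X_{i,2}-X_{i,3})$. The summands have mean $\theta$ and variance tending to 16. Cramér's moderate deviation theorem therefore gives $q_2=\delta^{\rho+o(1)}$. Moreover, $\sigma^2_{\mathcal M}$ tends to 3 for $\mathcal M_0=\{4\}$, to 2 for either output, and to 1 for $\mathbb I$. Table 1 follows.

**Table 1:** Limiting length divided by the oracle length

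| Method | $\rho<1$ | $\rho>1$ |
|---|---|---|
| De-sparsified Lasso | $\sqrt3$ | $\sqrt3$ |
| Splitting into halves | $\sqrt3$ | $\sqrt3$ |
| ROSE | $\sqrt{3/2}$ | $\sqrt{3/2}$ |
| Intersected sketches | $1$ | $\sqrt{3/2}$ |
| Lower bound of Theorem 3.2 | $1$ | $\sqrt{3/2}$ |

For every $\rho>0$, the same wrong model $\{2,4\}$ is selected with probability tending to one. ROSE is efficient for $\rho>1$, and it is about 22% longer than necessary for $\rho<1$.

## 5 Discussion

### 5.1 Non-Gaussian designs

The threshold changes when the shape of the design distribution is unknown. Consider the following replacement for (A3), and define honesty accordingly.

(A3\*) For a constant $c_0\ge2$, $\|X_0^Tv\|_{\psi_2}\le c_0\|v\|_2$ for all $v$, and $\mathrm E|\varepsilon_0|^3\le c_0\sigma_0^3$.

**Theorem 5.1.** *Assume (A1), (A2), (A3\*), (A4), $t=o(n)$ and $\delta=O(t/n)$.*

*(i) If $u\le1$ and $un/t\to\infty$, there is an honest interval of length at most $\{1+o_p(1)\}L_{\mathcal C(u)}$.*

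*(ii) For every constant $c>0$, there are a screener and distributions $P_n$ with $\mathcal C(ct/n)=\mathcal M_0$ for large $n$, such that every honest $I$ satisfies $\liminf_nP_n(|I|>1.1L_{\mathcal M_0})>0$.*

### 5.2 Limitations and open problems

Reaching the bound takes nearly $1/\delta$ runs of the screener. Using a larger $\delta$ that still satisfies our conditions saves computation at the price of a larger core. The constants in Section 2.2 were chosen to shorten the proofs, and we have not studied finite-sample performance.

For $t/n\to\gamma>0$, our result on drop probabilities between $\delta$ and $\delta^{1-\gamma}$ is a worst-case statement. Particular screeners may allow more. Non-Gaussian designs with $\gamma>0$, and generalized linear models, remain open.

# Supplement

## A Proofs

### A.1 Proof of Theorem 2.1

We rely on the following lemma, proved in Section A.7. It says that revealing one row rarely changes the probability of a rotation-invariant event by much.

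**Lemma A.1.** *Let $D$ be an $m\times d$ standard Gaussian matrix with first row $D_1$. Let $g\ge0$ be bounded and invariant under left orthogonal multiplication, with $\mathrm Eg(D)=1$, and put $R=\mathrm E\{g(D)\mid D_1\}$. Then*
$$\mathrm ER\log R\le m^{-1}\log\sup g.\tag{A.1}$$
*If $g\le e^H$ for an integer $H\ge2$ with $8H^5\le m$, then*
$$\Pr\{|R-1|>16(2H^5/m)^{1/2}\}\le2e^{-H}.\tag{A.2}$$

A square root of the covariance acts on the right and can be absorbed into $\phi$ and $\mathcal B$. We may therefore take $D$ to be standard Gaussian. The proof has three steps.

*Step 1: definitions.* Let $\mathcal F_k$ be generated by the first $k$ rows, and let $f_k=\Pr(D\in\mathcal B\mid\mathcal F_k)$. Put
$$w=N^{1/50},\qquad H=\lceil w^4\rceil,\qquad\eta=16\{2(2H)^5w/N\}^{1/2}=O(w^{-14.5}).$$
Let $\lambda_0=\sqrt{a/(\gamma b)}\in[w^{-1/2},w]$, and define the decreasing sequence $\lambda_k$, $k\le t$, by
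$$\frac{\lambda_k}{1+\lambda_k}=\Big(1-\frac kN\Big)\frac{\lambda_0}{1+\lambda_0}.$$
Then $\lambda_t\ge w^{-3/2}/2$, and
$$\lambda_k-\lambda_{k+1}=\frac{\lambda_k(1+\lambda_{k+1})}{N-k}\ge\frac{\lambda_{k+1}(1+\lambda_{k+1})}{N-k}.\tag{A.3}$$
Say that a *jump* occurs at time $k$ if $|f_k/f_{k-1}-1|>\eta$. Let $\tau$ be the first time at which a jump occurs or $f_k<e^{-H}$. Set $S_k=0$ if $\tau\le k$ and a jump occurs at $\tau$. Otherwise set $S_k=f_{k\wedge\tau}^{-\lambda_{k\wedge\tau}}$.

*Step 2: $S_k$ is nearly a supermartingale.* Fix $k<t$ and condition on $\mathcal F_k$, on the event $\tau>k$. As a function of the remaining $N-k\ge N/w$ rows, $g=\mathbb 1_{\mathcal B}/f_k$ is invariant, has mean one and is at most $1/f_k\le e^H$. Lemma A.1 applies with $R=f_{k+1}/f_k$. Using (A.2) with $2H$ in place of $H$, a jump has conditional probability at most $2e^{-2H}$.

Write $\lambda=\lambda_{k+1}$ and $1+\eta'=(1-\eta)^{-\lambda-1}$, so that $\eta'=O(w^{-13.5})$. For $|R-1|\le\eta$,
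$$R^{-\lambda}\le1-\lambda(R-1)+(1+\eta')\lambda(1+\lambda)(R\log R-R+1).$$
Indeed, the two sides agree to first order at $R=1$, and their second derivatives are ordered. The last bracket is nonnegative for all $R\ge0$, while $\mathrm E(R\mid\mathcal F_k)=1$ and $R\le e^H$. Hence (A.1) gives
$$\mathrm E(R^{-\lambda};\text{no jump}\mid\mathcal F_k)\le1+2we^{-H}+(1+\eta')\frac{\lambda(1+\lambda)}{N-k}\log\frac1{f_k}.$$
By (A.3) and $1+y\le e^y$, we get $\mathrm E(S_{k+1}\mid\mathcal F_k)\le e^\epsilon S_k$, where
$$\epsilon=2we^{-H}+O(w^{-13.5}w^3H/N)=O(w^{-6.5}/N).$$
The same inequality is trivial on $\tau\le k$. For large $N$, it follows that
$$\mathrm ES_t\le\exp(b\lambda_0+w^{-6}).\tag{A.4}$$

*Step 3: conclusion.* If $\tau\le t$ and no jump occurs at $\tau$, then $S_t\ge e^{H\lambda_t}$. Since $H\lambda_t\ge w^{5/2}/2$ and $b\lambda_0\le w^2$,
$$\Pr(\tau\le t)\le2Ne^{-2H}+e^{-H\lambda_t}\mathrm ES_t\le e^{-w^2}.$$
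Thus $\mathrm E(\phi;\tau>t)\ge\exp(-a-w^{-6})$. By Hölder's inequality,
$$\{\mathrm E(\phi;\tau>t)\}^{1+\lambda_t}\le\{\mathrm E(\phi f_t)\}^{\lambda_t}\,\mathrm ES_t.$$
Together with (A.4), this yields
$$-\log\mathrm E(\phi f_t)\le\Big(1+\frac1{\lambda_t}\Big)a+\frac{\lambda_0}{\lambda_t}b+O(w^{-4})\le\frac{(1+1/\lambda_0)a+(1+\gamma\lambda_0)b}{1-\gamma}+O(w^{-4}).$$
The last fraction equals $J$, which proves (i).

For (ii), the set $\mathcal B=\{\widehat\phi<e^{-J}/2\}$ is invariant. By rotation invariance of the law of $D$, we have $\mathrm E\{\phi(D_{1:t})\mathbb 1_{\mathcal B}\}=\mathrm E(\widehat\phi\,\mathbb 1_{\mathcal B})<e^{-J}/2$. Part (i) forces $\Pr(D\in\mathcal B)<e^{-b}$. ∎

### A.2 Proof of Theorem 2.2

The next lemma is proved in Section A.8.

**Lemma A.2.** *Assume (A2). Then $\sigma_{\mathcal M}^2\in[1/\Lambda,\Lambda]$ for all $\mathcal M$. For a random set $\widehat{\mathcal M}$ and a fixed set $\mathcal C$,*
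$$\mathrm E(\sigma^2_{\widehat{\mathcal M}\cap\mathcal C}-\sigma^2_{\mathcal C})\le\Lambda^3\max_{j\in\mathcal C}\Pr(j\notin\widehat{\mathcal M}),\tag{A.5}$$
$$\mathrm E(\sigma^2_{\mathcal C}-\sigma^2_{\widehat{\mathcal M}\cup\mathcal C})\le\Lambda^3\max_{j\notin\mathcal C}\Pr(j\in\widehat{\mathcal M}).\tag{A.6}$$
*If fixed sets $\mathcal M$ and $\mathcal C$ both contain $\mathcal A$ and are contained in $\mathcal A'$, then $\mathrm E(Z_{\mathcal M}-Z_{\mathcal C})^2\le\sigma_{\mathcal A}^2-\sigma_{\mathcal A'}^2$.*

For a sample $D$ with $N$ rows, let $\hat q_j^{\,N}=\Pr\{j\notin\mathcal S(U^TD)\mid D\}$. Given $l$, control $j$ belongs to $\widehat{\mathcal M}_k$ with probability $\pi_{j,l}=\mathrm E(1-\hat q_j^{\,n_l})^{B_l}$. Define the nonrandom sets
$$\mathcal C_l^-=\{j:\pi_{j,l}>1-K^{-2}\}\subseteq\mathcal C_l^+=\{j:\pi_{j,l}>K^{-2}\}.$$
We first show that these sets are nested, then that the score is stable, and finally that it is asymptotically normal. Note that (A5) implies $K\to\infty$.

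*Step 1: $\mathcal C_{l+1}^+\subseteq\mathcal C_l^-$.* Let $j\notin\mathcal C_l^-$, and consider $\phi=\min(1,B_l\hat q_j^{\,n_l})$ as a function of $n_l$ rows. Then $\mathrm E\phi\ge1-\pi_{j,l}\ge K^{-2}$. A sketch of a sketch is again a sketch. Hence the average of $\phi$ over $n_l$-row sketches of $n_{l+1}$ rows is at most $B_l\hat q_j^{\,n_{l+1}}$.

Apply Theorem 2.1(ii) with $(n_l,n_{l+1})$ in place of $(t,N)$, and with $\gamma=1-1/(2K^3)$, $a=2\log K$ and $b=3\log K$. Its conditions hold by (A4) and (A5), and $J\le20K^3\log K$. Since $B_{l+1}\ge B_le^{K^4}/2$, for large $n$ we obtain
$$\pi_{j,l+1}\le K^{-3}+\exp\big(-e^{K^4-20K^3\log K}/4\big)\le K^{-2}.$$

*Step 2: stability.* By Step 1, $\mathcal C_1^+\supseteq\mathcal C_1^-\supseteq\mathcal C_2^+\supseteq\cdots$. As $\sigma^2_{\mathcal M}$ is monotone in $\mathcal M$,
$$\sum_{l=1}^{K^2}\big(\sigma^2_{\mathcal C_l^-}-\sigma^2_{\mathcal C_l^+}\big)\le\Lambda.$$
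Both $\widehat{\mathcal M}_k$ and $\mathcal C_l^-$ lie between $\widehat{\mathcal M}_k\cap\mathcal C_l^-$ and $\widehat{\mathcal M}_k\cup\mathcal C_l^+$. Apply Lemma A.2 given $l$, and then average over $l$. For an independent $X_0$, this gives
$$\mathrm E\big(Z_{\widehat{\mathcal M}_k}-Z_{\mathcal C_l^-}\big)^2\le(2\Lambda^3+\Lambda)K^{-2}.\tag{A.7}$$

*Step 3: normality.* Let $\mathbf z_k$ and $\tilde{\mathbf z}_k$ be the vectors of values of $Z_{\mathcal C_l^-}$ and $Z_{\widehat{\mathcal M}_k}$ in fold $k$. This fold is independent of $(l,\widehat{\mathcal M}_k)$. We have $\mathbf r_k=(I-\Pi_k)\tilde{\mathbf z}_k$, where $\Pi_k$ projects onto the selected columns. Given $\widehat{\mathcal M}_k$, those columns are independent of $\tilde{\mathbf z}_k$ by (A3), so $\mathrm E\|\Pi_k\tilde{\mathbf z}_k\|_2^2\le\kappa\Lambda$. With (A.7),
$$\mathrm E\|\mathbf r_k-\mathbf z_k\|_2^2=O(\kappa+mK^{-2}).\tag{A.8}$$
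The error vector $\boldsymbol\varepsilon_k$ of the fold is independent of $\mathbf r_k-\mathbf z_k$. By Minkowski's inequality and (A5),
$$\frac1{n\sigma_0^2}\mathrm E\Big\{\sum_k(\mathbf r_k-\mathbf z_k)^T\boldsymbol\varepsilon_k\Big\}^2=O\Big(\frac{K^2\kappa}n+\frac1K\Big)=o(1).$$
Given $l$, the ratio $\sum_k\mathbf z_k^T\boldsymbol\varepsilon_k/\{\sigma_0(\sum_k\|\mathbf z_k\|_2^2)^{1/2}\}$ is standard normal, and $\sum_k\|\mathbf z_k\|_2^2\sim\sigma^2_{\mathcal C_l^-}\chi^2_{Km}$. By (A.8),
$$\Gamma=n\sigma^2_{\mathcal C_l^-}\{1+o_p(1)\}.\tag{A.9}$$

Every $\widehat{\mathcal M}_k$ contains $\mathcal M_0$ outside an event of probability at most $K\delta\max_lB_l\le2Ke^{-K^4}$. In that case $\hat\beta_1-\beta_{0,1}=\Gamma^{-1}\sum_k\mathbf r_k^T\boldsymbol\varepsilon_k$. Also, $\hat\sigma_k^2/\sigma_0^2$ then equals the residual mean square of $\boldsymbol\varepsilon_k/\sigma_0$, which has mean one and variance at most $2/(m-\kappa-1)\to0$. Hence $\hat\sigma/\sigma_0\to1$ in probability, and Slutsky's theorem completes the proof. ∎

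### A.3 Proofs of Theorem 3.1 and Corollary 3.1

Let $j\notin\mathcal C$ and $a=x(1-t/n)\log(1/\delta)$, so that $q_j>e^{-a}$. Apply Theorem 2.1(ii) with $\phi$ equal to the probability that $\mathcal S$ drops $j$ given its input. The other parameters are chosen as follows.

- For $I_1$, take $N=n_0$, $\gamma=\max\{t/n_0,1/\log(1/\delta)\}$ and $b=\log\log(1/\delta)$.
- For $I_2$, take $N=n_l$, $\gamma=t/n+2/K$ and $b=3\log K$, and write $B=B_l$.

In both cases the conditions of the theorem hold for large $n$. Moreover, $b=o(a)$, $1-\gamma\sim1-t/n$ and $\log B\sim\log(1/\delta)$. Thus $J\sim x\log(1/\delta)$, and $j$ survives the intersection with probability at most
$$e^{-b}+\exp(-Be^{-J}/2)\le2e^{-b},$$
uniformly in $j$ and $l$.

For $I_1$, (A.6) gives $\sigma^2_{\widehat{\mathcal M}}\ge\sigma^2_{\widehat{\mathcal M}\cup\mathcal C}\ge\sigma_{\mathcal C}^2-o_p(1)$. Given $\widehat{\mathcal M}$, the residual sum of squares of the first covariate has law $\sigma^2_{\widehat{\mathcal M}}\chi^2_{n-n_0-|\widehat{\mathcal M}|}$. The error variance is consistently estimated when $\widehat{\mathcal M}\supseteq\mathcal M_0$, so the bound follows. For $I_2$, we have $2e^{-b}\le K^{-2}$, so $\mathcal C_l^-\subseteq\mathcal C_l^+\subseteq\mathcal C$. The bound follows from (A.9).

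In the corollary, (A1) and (A5) hold for $\mathcal S$. Take $x=1/2$, and note that $\delta^{(1-t/n)/2}\to0$. By (A.5),
$$\mathrm E(\sigma_{\mathcal S}-\sigma_{\mathcal C})_+^2\le\mathrm E(\sigma^2_{\mathcal S\cap\mathcal C}-\sigma^2_{\mathcal C})\to0.$$
Since $s_n=o(n)$ and $t/n\to1$, convexity gives $\mathrm E(\bar\sigma-\sigma_{\mathcal C})_+\le\mathrm E(\sigma_{\mathcal S}-\sigma_{\mathcal C})_++o(1)\to0$. Hence $L_{\mathcal C}\le\{1+o_p(1)\}L_{\rm ROSE}$. ∎

### A.4 Proof of Theorem 3.2

Let $W=Z_{\mathcal C}/\sigma_{\mathcal C}$, which is standard normal. For fixed $h$, let $P^h$ be the distribution obtained from $P_n$ by adding $h\sigma_0W/\sqrt n$ to the response. This moves $\beta_{0,1}$ by $hL_{\mathcal C}/(2z_{\alpha/2})$ and keeps the active controls inside $\mathcal C$. The likelihood ratio for $u\le n$ observations is
$$G_u^h=\exp\Big(\frac h{\sigma_0\sqrt n}\sum_{i\le u}W_i\varepsilon_i-\frac{h^2}{2n}\sum_{i\le u}W_i^2\Big).$$
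For fixed $s>1$, $\mathrm E(G_u^h)^s=\{1-s(s-1)h^2/n\}^{-u/2}=O(1)$. Choose $s$ with $x(1-1/s)>1$. Hölder's inequality and (1) give
$$P^h(\mathcal C\not\subseteq\mathcal S)=O(\delta^{x(1-1/s)})=o(\delta).$$
Thus $P^h\in\mathcal P_n(\mathcal S)$ for large $n$, simultaneously for all screeners satisfying (1).

Suppose that $P_n\{|I|>(1-\eta)L_{\mathcal C}\}\to0$ along a subsequence. By Hölder's inequality, the same holds under each $P^h$. Put $\Delta=(2-\eta)z_{\alpha/2}$ and $h_i=i\Delta$ for $i=0,\dots,N$, with $N$ fixed. Let $E_i$ be the event that $I$ has length at most $(1-\eta)L_{\mathcal C}$ and covers the target of $P^{h_i}$. Consecutive targets are $(1-\eta/2)L_{\mathcal C}$ apart, so these events are disjoint. By honesty,
$$(N+1)(1-\alpha)\le\sum_iP^{h_i}(E_i)+o(1)\le\mathrm E\max_iG_n^{h_i}+o(1).$$
By the central limit theorem and uniform integrability, the last expectation tends to
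$$\int\max_i\varphi(y-h_i)\,dy=1+N\{2\Phi(\Delta/2)-1\},$$
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Since $2\Phi(\Delta/2)-1<1-\alpha$, this is a contradiction for large $N$. ∎

### A.5 Proof of Theorem 3.3

Fix a small $\eta>0$, and put
$$y=\Big\{\frac{2\log(1/\delta)}{1-\gamma}\Big\}^{1/2},\quad d=\lfloor e^{\gamma y^2/2}\rfloor,\quad p=d+3,\quad\theta=(1-\eta)y\sqrt{\gamma/n}.$$
Take $\beta_0=0$ and $\sigma_0=1$. Under $P_0$, the covariates are standard normal, the first two have correlation $1/2$, and all other correlations vanish. Obtain $P_i$ by adding $\theta X_{0,3}$ to $X_{0,3+i}$. Since $\theta\to0$ and $\mathcal M_0=\emptyset$, these distributions satisfy (A1)–(A3).

For a sample with columns $\mathbf x_j$, let $T_i=\mathbf x_3^T\mathbf x_{3+i}/\|\mathbf x_3\|_2$. Given $\mathbf x_3$, the $T_i$ are i.i.d. standard normal under $P_0$. Under $P_i$, the mean of $T_i$ becomes $\theta\|\mathbf x_3\|_2$. Let $\mathcal S$ return $\emptyset$ if $\max_iT_i>(1+\eta)y$, and $\{2\}$ otherwise.

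Under $P_i$ with $t$ observations, $\theta\|\mathbf x_3\|_2=\{1-\eta+o_p(1)\}\gamma y$. Therefore
$$q_2\ge\delta^{(1-\gamma+\eta+\eta\gamma)^2/(1-\gamma)+o(1)}>\delta^{x(1-\gamma)}$$
if $\eta$ is small enough. All other controls are always dropped, so $\mathcal C(\delta^{x(1-\gamma)})=\emptyset$.

Under $P_0$, we have $q_2\le de^{-(1+\eta)^2y^2/2}\le\delta^{1+2\eta}$. Theorem 3.2 applies with $\mathcal C=\{2\}$. Since $L_{\{2\}}=2L_\emptyset/\sqrt3$, it gives
$$\liminf_nP_0(|I|>1.1L_\emptyset)>0.\tag{A.10}$$

For the full sample, the mixture $d^{-1}\sum_iP_i^{\otimes n}$ has likelihood ratio $G=d^{-1}\sum_ie^{\mu T_i-\mu^2/2}$ with respect to $P_0^{\otimes n}$. Here $\mu=\theta\|\mathbf x_3\|_2$ satisfies $\mu^2/2=\{(1-\eta)^2+o_p(1)\}\log d$. Independent centered variables satisfy $\mathrm E|\sum V_i|^s\le2\sum\mathrm E|V_i|^s$ for $1\le s\le2$ (von Bahr and Esseen, 1965). With $s=1+\eta$,
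$$\mathrm E_0(|G-1|^s\mid\mathbf x_3)\le4\exp[\eta\{(1+\eta)\mu^2/2-\log d\}]\to0$$
in probability. Hence $G\to1$ in probability, and the total variation distance between the mixture and $P_0^{\otimes n}$ tends to zero. Thus (A.10) also holds for the mixture, which proves the theorem. ∎

### A.6 Proof of Theorem 5.1

For (i), choose $B$ with $Bu\to\infty$ and $Bt=o(n)$. Then $B\delta\to0$. Let $\widehat{\mathcal M}$ be the intersection of the outputs of $\mathcal S$ on $B$ disjoint blocks, and compute the least squares interval on the remaining observations. The set $\widehat{\mathcal M}$ contains $\mathcal M_0$ with probability tending to one. Each $j\notin\mathcal C(u)$ survives with probability at most $e^{-Bu}$, so (A.6) gives $\sigma^2_{\widehat{\mathcal M}}\ge\sigma^2_{\mathcal C(u)}-o_p(1)$.

Condition on $\widehat{\mathcal M}\supseteq\mathcal M_0$. The sample second-moment matrix of at most $\kappa+1$ sub-Gaussian columns has operator norm error $O_p(\sqrt{(\kappa+1)/n})$ (Vershynin, 2012, Theorem 5.39). The sample and population residual vectors of the first covariate therefore satisfy $\|\mathbf r-\mathbf z\|_2^2=o_p(n)$ and $\|\mathbf r\|_2^2=n\sigma^2_{\widehat{\mathcal M}}+o_p(n)$. By Chebyshev's inequality given the design, $(\mathbf r-\mathbf z)^T\boldsymbol\varepsilon=o_p(\sigma_0\sqrt n)$. Lyapunov's theorem applies to $\mathbf z^T\boldsymbol\varepsilon$. The variance estimator is consistent because the fitted part of $\boldsymbol\varepsilon$ has expected squared norm at most $(\kappa+1)\sigma_0^2$. These bounds are uniform over the model, which proves (i).

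For (ii), let $p=3$, $\beta_0=0$ and $\varepsilon_0\sim N(0,1)$. Let the first two covariates be standard normal with correlation $1/2$, and let the third be independent of them. Under $P_0$, the third is a random sign. Under $P_n$, it is zero with probability $2c/n$ and a random sign otherwise. Let $\mathcal S$ return $\emptyset$ if its third column contains a zero, and $\{2\}$ otherwise.

Under $P_n$, $q_2\sim2ct/n$, so $\mathcal C(ct/n)=\emptyset$. Under $P_0$, $q_2=0$ and $Z_{\{2\}}$ is Gaussian, so the argument of Section A.4 gives (A.10). The claim follows from $P_n^{\otimes n}\ge(1-2c/n)^nP_0^{\otimes n}$. ∎

### A.7 Proof of Lemma A.1

Under the probability measure with density $g$, all $m$ rows have marginal density $R$ relative to the Gaussian law. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Thus $m\,\mathrm ER\log R\le\mathrm Eg\log g\le\log\sup g$, which is (A.1).

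For (A.2), we adapt the method of Klartag and Regev (2011). Let $h$ be a function of one row with $0\le h\le e^H$ and $\mathrm Eh=1$. Write $g_k$ and $h_k$ for the components of Hermite degree $k$. Nelson's (1973) inequality gives $\|g_k\|_H\le(H-1)^{k/2}\|g_k\|_2$. Therefore
$$\|g_k\|_2^2=\mathrm Egg_k\le\|g\|_{H/(H-1)}\|g_k\|_H\le eH^{k/2}\|g_k\|_2.$$
So $\|g_k\|_2\le eH^{k/2}$, and the same bound holds for $h_k$.

Let $v$ and $v'$ be independent uniform unit vectors in $\mathbb R^m$, and put $\bar h_k(D)=\mathrm E_vh_k(D^Tv)$. This function has Hermite degree $k$. Invariance of $g$ gives $\mathrm E\{g\,h_k(D_1)\}=\mathrm E(g_k\bar h_k)$. Since $D^Tv$ and $D^Tv'$ have correlation $v^Tv'$,
$$\|\bar h_k\|_2^2=\mathrm E(v^Tv')^k\,\|h_k\|_2^2.$$
The moment on the right vanishes for odd $k$. For $k=2i$, it decreases in $i$ and is at most $(2i/m)^i$.

Put $\zeta=(2H^5/m)^{1/2}\le1/2$. Use the bounds above for $k\le2H$, and the Cauchy–Schwarz inequality with $\|g\|_2\|h\|_2\le e^H$ for $k>2H$. This gives
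$$|\mathrm E\{g\,h(D_1)\}-1|\le\sum_{i=1}^He^2H^{2i}\Big(\frac{2H}m\Big)^{i/2}+e^H\Big(\frac{2H}m\Big)^{H/2}\le2e^2\zeta+\zeta\le16\zeta.$$
Let $F$ be either $\{R>1+16\zeta\}$ or $\{R<1-16\zeta\}$. If $\Pr(F)\ge e^{-H}$, then $h=\mathbb 1_F/\Pr(F)$ is admissible and $\mathrm E\{g\,h(D_1)\}=\mathrm E(R\mid F)$, contradicting the last display. ∎

### A.8 Proof of Lemma A.2

The coefficient vector of $Z_{\mathcal M}$ has norm at least one, so $1/\Lambda\le\sigma_{\mathcal M}^2\le\Sigma_{1,1}\le\Lambda$.

Deleting the coordinates of $\omega_{\mathcal C}$ outside $\mathcal M$ gives a linear predictor based on $\mathcal M\cap\mathcal C$. Since $Z_{\mathcal C}$ is orthogonal to $X_{0,\mathcal C}$,
$$\sigma^2_{\mathcal M\cap\mathcal C}-\sigma^2_{\mathcal C}\le\Lambda\sum_{j\in\mathcal C\setminus\mathcal M}\omega_{\mathcal C,j}^2.$$
Also $\|\omega_{\mathcal C}\|_2^2\le\Lambda\Sigma_{1,1}\le\Lambda^2$. Taking expectations proves (A.5).

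Let $\xi_j=\mathrm EZ_{\mathcal C}X_{0,j}$ for $j\in\mathbb I$, which vanishes on $\mathcal C$. With $\mathcal N=\mathcal M\cup\mathcal C$,
$$\sigma_{\mathcal C}^2-\sigma^2_{\mathcal N}=\xi_{\mathcal N}^T\Sigma_{\mathcal N,\mathcal N}^{-1}\xi_{\mathcal N}\le\Lambda\sum_{j\in\mathcal M\setminus\mathcal C}\xi_j^2.$$
The same identity with $\mathcal N=\mathbb I$ gives $\|\xi\|_2^2\le\Lambda^2$, and (A.6) follows.

Finally, let $Q_{\mathcal M}$ be the $L^2$ projection onto the span of $X_{0,\mathcal M}$. Then
$$Z_{\mathcal C}-Z_{\mathcal M}=(Q_{\mathcal M}-Q_{\mathcal C})(Q_{\mathcal A'}-Q_{\mathcal A})X_{0,1}.$$
A difference of two orthogonal projections has norm at most one, and $\mathrm E\{(Q_{\mathcal A'}-Q_{\mathcal A})X_{0,1}\}^2=\sigma^2_{\mathcal A}-\sigma^2_{\mathcal A'}$. ∎
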